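\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\cR}{\mathcal R}
\newcommand{\nd}{\mathsf}

\title{The discrete-time off-axis circle criterion fails at angle $\theta$ for some plants of order $O(1/|\theta|)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The off-axis circle criterion is analysed for discrete-time Lur'e systems with one scalar, time-invariant, slope-restricted nonlinearity. Phase limitations show that the criterion cannot be derived from Zames-Falb multipliers, but the absence of a multiplier does not imply instability. For every tilt $0<|\theta|<\pi/2$, a stable strictly proper plant of order at most $C/|\theta|$ is constructed which satisfies the off-axis condition and yet has a periodic solution with an odd nonlinearity. The constant $C$ is absolute, though very large. The order is optimal up to a constant factor as $\theta\to0$. Hence the largest angle up to which the criterion is true for all stable strictly proper plants of order $n$ is $\Theta(1/n)$.
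\end{abstract}

\section{Introduction}

Consider a stable LTI plant $G$ in negative feedback with a nonlinearity whose slope lies in $[0,k]$. In continuous time the loop is stable if the Nyquist plot for non-negative frequencies lies strictly to the right of a line through $-1/k$, whatever the tilt of the line \cite{Cho}. The discrete-time version of this condition is
\begin{equation}\label{oa}
\RE\{e^{j\theta}(1+kG(e^{j\omega}))\}>0\quad\text{for all }\omega\in[0,\pi].
\end{equation}
For $\theta=0$ it is the circle criterion. For $\theta\ne0$, Narendra and Cho \cite{Narendra} prove stability under additional conditions on the frequency response.

Wang, Carrasco and Heath \cite{Wang} show that some addition is needed. Their phase limitation rules out the required multiplier construction for $|\theta|>\tan^{-1}(2/\pi)\approx32.48^\circ$, and they observe that the second-order oscillating systems of \cite{Heath} satisfy (\ref{oa}) for some $\theta$. They also remark that their angle can be lowered. We determine how far, up to a constant factor, for each plant order and for actual instability.

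Two later lines of work are close to this question. Zhang, Carrasco and Heath \cite{Zhang} find the exact phase limitation at a single frequency, and Seiler and Carrasco \cite{Seiler} turn its violation into a periodic solution. Their solutions are compatible with (\ref{oa}) only if $|\theta|>30^\circ$, or $|\theta|>45^\circ$ for odd nonlinearities. Limitations involving many frequencies are also given in \cite{Zhang}. By a theorem of Kharitenko and Scherer \cite{KS}, failure of the multiplier test implies that $G\otimes I_d$ is not robustly stable against vector nonlinearities when the dimension $d$ is unrestricted. It does not imply instability of the scalar loop: that implication, conjectured in \cite{Wang}, has been disproved by Kharitenko \cite{Khar}. Multiplier theory therefore cannot decide whether (\ref{oa}) guarantees stability at small angles.

The contribution of this paper is a scalar counterexample of order $O(1/|\theta|)$ for every $\theta\neq0$. An elementary construction gives an order exponential in $1/|\theta|$, and most of the work lies in reducing this to linear order. A short multiplier argument shows that linear order is necessary. Thus no stability test can enlarge the range of admissible angles for plants of order $n$ by more than a constant factor over Zames-Falb multipliers.

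Two ideas are borrowed. Nesting oscillations at widely separated frequencies follows Bourgain's comparison of martingale transforms with the Hilbert transform \cite{Bourgain}. Running a network through one nonlinearity by means of delays is known in neural computation \cite{Stelzer,Magen}.

\section{Notation and preliminary results}

\subsection{Lur'e problem}
Plants are real rational transfer functions, and their order is their McMillan degree. We write $N\in S[0,k]$ if $N:\mathbb R\to\mathbb R$ has $N(0)=0$ and all its difference quotients lie in $[0,k]$. The Lur'e system
\begin{equation}\label{lure}
y=f-Gu,\qquad u_i=N(y_i)+g_i
\end{equation}
is well-posed when $G$ is strictly proper. It is $\ell_2$-stable if $f,g\in\ell_2$ implies $u,y\in\ell_2$. A \emph{periodic solution} is a non-zero periodic solution on $\mathbb Z$ with $f=g=0$. If $G$ is stable, such a solution precludes $\ell_2$-stability, since its past acts as an exponentially decaying input $f$.

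\begin{defn}
Fix $k>0$. A \emph{counterexample at angle $\theta$} is a stable strictly proper $G$ satisfying (\ref{oa}), together with an $N\in S[0,k]$ for which (\ref{lure}) is not $\ell_2$-stable. We denote by $\theta_n$ the supremum of all $\vartheta<\pi/2$ such that there is no counterexample of order at most $n$ with $|\theta|\le\vartheta$.
\end{defn}

\subsection{Zames-Falb multipliers}
\begin{thm}[\cite{WB}, as stated in \cite{Wang}]\label{zf}
Let $G$ be stable and $N\in S[0,k]$. Suppose $M(z)=1-\sum_{i\ne0}h_iz^{-i}$, with $h_i\ge0$ and $\sum h_i<1$, satisfies $\RE\{M(1+kG)\}>0$ on the unit circle. Then the (well-posed) system (\ref{lure}) is $\ell_2$-stable.
\end{thm}

\subsection{Further mathematical notation}
Put $\tau=\tan\theta$ and
\[
\cR(x)=\RE\{(1+j\tau)x\}=\RE x-\tau\IM x,
\]
so that (\ref{oa}) reads $\cR(1+kG)>0$ on $[0,\pi]$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. A stable filter applied to a periodic signal means its periodic response. For a periodic sequence we write $u_i=\sum_\omega\hat u(\omega)e^{j\omega i}$. It vanishes at odd $i$ exactly when $\hat u(\omega+\pi)=\hat u(\omega)$, and at even $i$ exactly when $\hat u(\omega+\pi)=-\hat u(\omega)$.

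\section{Plant order and the off-axis circle criterion}

\subsection{Main results}
\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. For every $k>0$ and $0<|\theta|<\pi/2$ there are a stable strictly proper $G$ of order at most $C/|\theta|$ satisfying (\ref{oa}), and an odd, bounded, piecewise linear $N\in S[0,k]$, such that (\ref{lure}) has a periodic solution.
\end{thm}

\begin{prop}\label{pos}
If a stable plant of order at most $n$ satisfies (\ref{oa}) with $4n|\tan\theta|\le1$, then it has a multiplier as in Theorem~\ref{zf}.
\end{prop}

These results, and all the lemmas below, are proved in the Appendix. Together they give the following.

\begin{cor}
For all $n\ge1$ we have $\tan^{-1}\frac1{4n}\le\theta_n\le C/n$. The same bounds hold if only odd nonlinearities are admitted.
\end{cor}

\subsection{Reduction to periodic sequences}
Call a set of points $(u,v)$ \emph{monotone} if $(u-u')(v-v')\ge0$ for any two of them. The next lemma uses interpolation and loop transformation as in \cite{Seiler}. It allows us to assume $\tau>0$ in the constructions.

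\begin{lem}\label{reduce}
Let $P$ be stable, of order at most $n$, with $\cR(P)>0$ on $[0,\pi]$. Let $u\neq0$ be periodic, and suppose the set of points $\pm(u_i,-(Pu)_i)$ is monotone. Then for every $k>0$, and for both angles $\pm\theta$, there are $G$ and $N$ as in Theorem~\ref{main}, with $G$ of order at most $n$.
\end{lem}

\begin{lem}\label{res}
Let $\omega_1,\dots,\omega_R\in(0,\pi)$ be distinct and let $\cR(Z_l)>0$ for $l=1,\dots,R$. There are real stable filters $Z^\varepsilon$ of order at most $2R$ such that, as $\varepsilon\to0$:
\begin{enumerate}
\item[(i)] $Z^\varepsilon(e^{j\omega_l})\to Z_l$, and $Z^\varepsilon(e^{j\omega})\to0$ at every other $\omega\in[0,\pi]$;
\item[(ii)] $\cR(Z^\varepsilon)\ge-o(1)$ uniformly on $[0,\pi]$.
\end{enumerate}
The filters depend continuously on $(Z_l)$, and the limits are uniform over compact sets of admissible $(Z_l)$.
\end{lem}

\subsection{Numerical example}\label{easy}
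Let $T$ be a multiple of $4$. Let $u$ have period $T$, with $u_0=1$, $u_{T/2}=-1$ and all other values zero. Its frequencies in $(0,\pi)$ are $\omega_l=2\pi(2l-1)/T$ for $1\le l\le T/4$. For $0<\tau'<\tau$ the values $Z_l=-(\tau'+j)/\sin\omega_l$ satisfy $\cR(Z_l)>0$. A filter $P$ with these values gives
\[
x_i:=-(Pu)_i=\frac4T\sum_l\frac{\tau'\cos i\omega_l-\sin i\omega_l}{\sin\omega_l}.
\]
Use the symmetry $\omega_l\mapsto\pi-\omega_l$. For odd $i$ only the sines survive, and expanding $\sin i\omega/\sin\omega$ as a Dirichlet kernel gives $|x_i|=1$. For even $i$ only the cosines survive, so $|x_i|<x_0$ unless $i\equiv0$ modulo $T/2$. Finally
\[
x_0=\tau'\Lambda_T,\qquad \Lambda_T=\frac4T\sum_l\frac1{\sin\omega_l}\sim\frac2\pi\log T.
\]
If $\tau'\Lambda_T>1$ the points $\pm(u_i,x_i)$ form a monotone set, and they continue to do so when $P$ is perturbed slightly. Take $P$ to be $Z^\varepsilon$ plus a small positive constant. Lemma~\ref{reduce} then gives a counterexample of order at most $T/2$ whenever $|\tan\theta|>1/\Lambda_T$.

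For $T=12$ we have $\Lambda_T=5/3$, and the threshold is about $30.96^\circ$. For $T=16$ it is about $28.42^\circ$. Every non-zero angle is reached in this way, but the resulting bound on the order is exponential in $1/|\theta|$.

\section{A counterexample of linear order}

\subsection{Outline}
The nonlinearity will have a dead zone of half-width about $2H$, where $H$ is a large multiple of $1/\tau$. Its output vanishes at odd samples. A lightly damped part of the plant rings with the pattern $H(2,0,-1,0,-1,0)$, which holds the samples $i\equiv0\pmod 6$ at the edge of the dead zone. This ringing can be sustained under (\ref{oa}) if $u$ is larger, on average, at $i\equiv2,4$ than at $i\equiv0$. However, the samples $i\equiv2,4$ fall short of the edge by $3H$.

We lift them with $O(H)$ stages of resonators, each contributing a fixed amount. To satisfy (\ref{oa}), each stage also produces a quadrature signal of size $O(1/\tau)$ at the odd samples, and the total must stay in the dead zone. We switch a stage on only near the peaks of all slower stages, where their quadrature signals almost vanish. The lifts then accumulate and the quadrature signals do not. The switching pattern is stored in the graph of the nonlinearity and is read out by a network of fixed size.

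\subsection{A cascade of resonators}
Here time $t$ is continuous and signals have period $2\pi$. The function $c$ represents the input at $i\equiv0$, and $m$ the input at each of $i\equiv2,4$. Given filters $F_0,F_\pi,F_d$, put
\begin{gather}
\alpha=\tfrac12(F_0+F_\pi)(c+2m),\quad \beta=\tfrac12(F_0-F_\pi)(c+2m),\quad \zeta=F_d(c-m),\label{outs}\\
a=-\alpha-2\zeta,\qquad v=\zeta-\alpha.\nonumber
\end{gather}

\begin{lem}\label{cascade}
There are absolute constants $A,J_0>0$ as follows. Let $0<\tau\le1$ and $\varepsilon_0>0$, let $J\ge J_0$ be an integer, and put $H=JA$. There exist real stable filters $F_0,F_\pi,F_d$, each a sum of $2J$ strictly proper first-order terms, a finite union of intervals $E$, and a function $r$, such that with $m=1_E$ and $c=m/2+r$:
\begin{enumerate}
\item[(i)] $\cR(F_0(j\nu))\ge-\varepsilon_0$, $\cR(F_\pi(-j\nu))\ge-\varepsilon_0$ and $\RE F_d(\pm j\nu)\ge0$ for $\nu\ge0$;
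\item[(ii)] $c-m$ has negative mean;
\item[(iii)] $r\le3/2$ and $r_*:=\inf(r-16|a|)>0$;
\item[(iv)] $-\frac12\le v\le3H+\frac12$ everywhere, and $v\ge3H-\frac12$ on $E$;
\item[(v)] $|\beta|\le1/\tau$ and $|\zeta|\le H+1$.
\end{enumerate}
\end{lem}

\subsection{A network that produces the inputs}
The network has eighteen nodes, all with the same nonlinearity $\varphi$. Its inputs are $t$ and four real numbers $e,e_+,e_-,o$. For $l=1,2,3$ its equations are
\begin{equation}\label{net}
\begin{aligned}
\nd S&=\varphi(e+o), &\nd O&=\varphi(e+\nd A_1),\\
\nd T_l&=\varphi(e+o-\nd S+b_l(t)), &\nd T'_l&=\varphi(e+o-\nd S+b'_l(t)),\\
\nd A_l&=\varphi(e+o-\nd S+\nd T_l+\nd T'_l+(1-\gamma)\nd A'_l+b''_l(t)),\quad &\nd A'_l&=\varphi(e+o-\nd S+\nd A_l),\\
\nd D_\pm&=\varphi(e+o-\nd S+4\nd A_3-\Sigma/2\pm\kappa(1+\cos t)), &\nd M_\pm&=\varphi(e_\pm-3H+32\nd A_2-2).
\end{aligned}
\end{equation}
Here $\Sigma$ is the sum of the fourteen nodes in the first three rows, and $0<\gamma<1$. Each of $b_l,b_l',b_l''$ is a constant plus a sinusoid of frequency $1$. The sixteen nodes other than $\nd M_\pm$ are called \emph{control nodes}.

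Node $\nd S$ measures the common input so that the others can cancel it. Node $\nd O$ will supply the offset $o$ that keeps $\nd S$ in its linear range. The nodes $\nd T$ read waveforms from the graph of $\varphi$, the nodes $\nd A$ amplify them, and $\nd D_\pm$ make up the correct total.

Let $w_{\nd{XY}}$ be the coefficient of node $\nd Y$ in the argument for node $\nd X$. These weights are $O(1)$, and $w_{\nd{XX}}=0$. The only cycles are $\nd A_l\leftrightarrow\nd A'_l$, so the matrix $|w|$ of absolute values has spectral radius $\sqrt{1-\gamma}<1$. If $\varphi$ has slope in $[0,1]$, it follows that (\ref{net}) has a unique solution, which is Lipschitz in the inputs.

Define the \emph{nominal values}
\begin{gather*}
\nd S^*=2a+2|a|,\quad \nd O^*=a+2|a|,\quad \nd T_l^*=0,\quad (\nd A_1^*,\nd A_2^*,\nd A_3^*)=(2|a|,m/8,c/8),\\
\nd D_\pm^*=(c-\Sigma^*)/2\pm\kappa(1+\cos t),\qquad \nd M_\pm^*=m,
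\end{gather*}
where primed nodes have the same values as unprimed ones and $\Sigma^*$ is the corresponding sum.

\begin{lem}\label{network}
Take the data of Lemma~\ref{cascade} and $0<\kappa\le r_*/16$. For all sufficiently small $\eta>0$, and all $0<\eta'\le\eta$, there are $\gamma$, biases $b_l,b'_l,b''_l$ bounded by $1$, and a function $\varphi:\mathbb R\to[0,1]$, with slope in $[0,1]$ and vanishing on $(-\infty,-\eta]$, with the following property. Put $o_*=\nd O^*+10\eta$. Whenever
\begin{equation}\label{band}
|e-a(t)|\le\eta,\qquad|e_\pm-v(t)|\le\eta,\qquad|o-o_*(t)|\le3\eta,
\end{equation}
the solution of (\ref{net}) satisfies:
\begin{enumerate}
\item[(i)] the control nodes sum to $c^\flat(t)$, where $c^\flat$ is a fixed trigonometric polynomial with $\|c^\flat-c\|_1\le\eta'$;
\item[(ii)] $\nd M_\pm=m(t)$ outside a fixed finite union of intervals of total length at most $\eta'$;
\item[(iii)] $|\nd O-o_*(t)|\le2\eta$;
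\item[(iv)] each control node is within $O(\eta)$ of a fixed continuous function of $t$, whose $L^1$ distance from the nominal value is $O(\eta)$.
\end{enumerate}
\end{lem}

The sum in (i) does not depend on $e,e_\pm,o$. This is what allows the loop to be closed around resonators of very high gain.

\subsection{The plant}\label{plant}
Fix a prime $p>2^{20}$ and put $q=6p$, an absolute constant. Residues modulo $q$ are called \emph{slots}, and successive blocks of $q$ samples are \emph{frames}. Let $\Theta$ be the set of multiples of $2\pi/q$ modulo $2\pi$, and let $d(\omega)$ be the distance from $\omega$ to $\Theta$. Sample $i$ corresponds to time $t=hi$, where $2\pi/(qh)$ is a large integer. The plant is
\begin{equation}\label{G}
G=L-W-V+KY+Z.
\end{equation}
The term $Z$ supplies the biases and the ringing. It has order at most $3q$ and is specified in the Appendix, as is $K=O(1/\tau)$. The other terms are as follows.

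\emph{The cascade.} Let $f_0,f_\pi,f_d$ be the impulse responses of the filters in Lemma~\ref{cascade}. The filter $L$ has order at most $12J$ and impulse response
\[
L_i=\tfrac{qh}2\left[f_0(hi)+(-1)^if_\pi(hi)+2d_if_d(hi)\right],\qquad d_i=\RE\{(1-j\tau)(e^{j\pi i/3}+e^{2j\pi i/3})\}.
\]
We have $(d_0,\dots,d_5)=(2,\sqrt3\tau,-1,0,-1,-\sqrt3\tau)$ and $d_i+d_{i-2}+d_{i-4}=0$.

\emph{The network.} Give the control nodes the slots $6\cdot2^l$ for $1\le l\le16$. Give $\nd M_+$ and $\nd M_-$ the slots $6\cdot2^{17}+2$ and $6\cdot2^{18}+4$. Write $s_{\nd X}$ for the slot of $\nd X$. The differences $s_{\nd X}-s_{\nd Y}$ with $\nd X\neq\nd Y$ are distinct modulo $q$, and none equals $2$. Put
\[
W_0(z)=\sum_{\nd X\ne\nd Y}w_{\nd{XY}}\left(z^{-((s_{\nd X}-s_{\nd Y})\bmod q)}-z^{-2}\right).
\]
If $u$ is supported on node slots, then $W_0u$ at the slot of $\nd X$ is $\sum_{\nd Y}w_{\nd{XY}}$ times the latest value in the slot of $\nd Y$. Define $V_0$ in the same way, with weight $1$ from $\nd O$ to each of the fifteen nodes whose equation contains $o$. For a constant $\nu$ to be chosen, put
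\[
\Gamma_g(z)=\frac{g}{1-(1-g)z^{-q}},\qquad W=W_0\Gamma_{\sqrt h},\qquad V=V_0\Gamma_{\nu qh}.
\]
The filter $\Gamma_g$ averages past values within each slot, with mean age less than $1/g$ frames.

\emph{The phase correction.} By Hermite interpolation there is a real polynomial $Y_0$ in $z^{-1}$, of degree less than $2q$, with value $-j\operatorname{sgn}(\sin\omega)$ and derivative zero at each $\omega\in\Theta$. Thus $|\RE Y_0|\le Cd(\omega)^2$. Let $Y$ be $Y_0$ plus a large absolute multiple of $1-z^{-q}$, so that $\RE Y\ge d(\omega)^2$. On $[0,\pi]$ we have $\IM Y\le Cd(\omega)$. Hence
\begin{equation}\label{Y}
\RE Y\ge0,\qquad \cR(Y)\ge-C\tau^2\text{ on }[0,\pi],\qquad\cR(Y)=\tau\text{ on }\Theta\cap(0,\pi).
\end{equation}
If $u$ has period $q$ and vanishes at odd samples, then $Yu$ vanishes at even samples.

\section{Conclusions}
The discrete-time off-axis circle criterion is false at every non-zero angle, even for odd nonlinearities. For small $\theta$, the least order of a counterexample is within a constant factor of $1/|\theta|$. Our constant is very large, the nonlinearity is tailored to the plant, and we give no bound on the period. The sharp constant remains open, as does the corresponding question for a fixed nonlinearity such as saturation.

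\section{Appendix}

\subsection{Proof of Proposition~\ref{pos}}
Put $P=1+kG$ and $x=\tan(\omega/2)$. We can write
\[
\RE P\mp\tau\IM P=Q(\pm x)/D(x),
\]
where $D$ is a positive even polynomial and $Q$ is a real polynomial of degree at most $2n$, positive on $[0,\infty)$. Let $B(x)=\prod(x+x_l)$, the product being over the roots $x_l$ of $Q$ with positive real part. These roots are not real, so $B$ is Hurwitz, of even degree, and positive on $\mathbb R$. We have $Q(x)=B(-x)Q_1(x)$, where $Q_1$ has non-negative coefficients and $Q_1(0)>0$. Put $\sigma=(B(x)-B(-x))/(B(x)+B(-x))$. Then $|\sigma|<1$ and
\[
\RE P-\tau\sigma\IM P=\frac{B(x)B(-x)\,(Q_1(x)+Q_1(-x))}{(B(x)+B(-x))D(x)}>0.
\]
At $\omega=\pi$ the left side equals $P(-1)$, which is also positive.

The ratio of the odd and even parts of a Hurwitz polynomial is a reactance function. Its Foster expansion \cite{Foster} is $\sigma=\sum_lc_l\,2\rho_lx/(x^2+\rho_l^2)$, with at most $n$ terms and $c_l,\rho_l>0$. Setting $x=\rho_l$ shows that $c_l<1$. With $a=(1-\rho)/(1+\rho)$,
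\[
\frac{2\rho x}{x^2+\rho^2}=(1-a^2)\sum_{i\ge1}a^{i-1}\sin i\omega,
\]
and the absolute values of these coefficients sum to $1+|a|<2$. So $\tau\sigma$ has Wiener norm $\kappa<1/2$.

Consider the map sending a real $b\in\ell_1$ to the sine coefficients of $\tau\sigma f_b$, where $f_b=1-\sum_{i\ge1}|b_i|\cos i\omega$. It is a contraction with constant $\kappa$. Its fixed point has $\|b\|_1\le\kappa/(1-\kappa)<1$, so $f_b>0$. Take $h_{\pm i}=\max(\pm b_i,0)$. Then $M=f_b(1+j\tau\sigma)$, and $\RE\{MP\}>0$.

\subsection{Proof of Lemma~\ref{reduce}}
On $[0,\pi]$ the values of $P$ lie in an open half-plane, and they are real and positive at both ends. So the full Nyquist plot does not wind round the origin. Hence $P$ has no zeros in $|z|\ge1$, including infinity, and $P(\infty)>0$. The pair $(1/P,Pu)$ then satisfies the hypotheses at angle $-\theta$, so it suffices to treat $\theta$.

Scale $P$ so that $P(\infty)=1$. Put $G=(P-1)/k$ and $y=-Gu=(u-Pu)/k$. The differences between any two of the points $\pm(y_i,u_i)$ satisfy $k\,\Delta y\,\Delta u\ge(\Delta u)^2$. Their piecewise linear interpolant, extended by constants, is the required $N$.

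\subsection{Proof of Lemma~\ref{res}}
Put $w_l=(1-j\tau)/Z_l$, so that $\RE w_l=\cR(Z_l)/|Z_l|^2>0$. Let $Z^\varepsilon$ be the sum of the terms
\[
\frac{(1-j\tau)\varepsilon}{1-(1-\varepsilon w_l)e^{j\omega_l}z^{-1}}
\]
and of the terms with conjugate coefficients. For small $\varepsilon$ the displayed term is stable, and it has $\cR\ge0$ on the unit circle because $\RE\{1/(1-x)\}>0$ for $|x|<1$. It equals $Z_l$ at $\omega_l$ and tends to zero elsewhere. The conjugate terms tend to zero uniformly on $[0,\pi]$.

\subsection{Proof of Lemma~\ref{cascade}}
We use Fej\'er's lemma \cite[Ch.~II]{Zygmund}: if $g\in L^1$ and $\chi$ is bounded and periodic, then $\int g(t)\chi(\omega t)\,dt\to\operatorname{mean}(\chi)\int g$ as $\omega\to\infty$. The convergence is uniform over compact subsets of $L^1$. Hence, for $f\in L^1$ and bounded $2\pi$-periodic $g$ and $\chi$,
\begin{equation}\label{avg}
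\big(f(t)e^{j\ell\omega t}\big)*\big(g(t)\chi(\omega t)\big)-\hat\chi(\ell)e^{j\ell\omega t}(f*g)\to0
\end{equation}
uniformly in $t$, for each integer $\ell$, as $\omega\to\infty$ through the integers.

\emph{Parameters.} Put $\delta=1/J$. Let $\chi$ and $\tilde\chi$ be the $2\pi$-periodic indicators of $[-\delta,\delta]$ and $[-\delta/2,\delta/2]$, scaled to have mean $1$. Their first cosine coefficients are $2\lambda$ and $2\tilde\lambda$, where $0<\lambda=\sin\delta/\delta<\tilde\lambda$. For $0\le l\le J$ put
\[
\mu_l=(\delta/\pi)^{J-l},\qquad\rho_l=\tfrac12(1-\lambda/\tilde\lambda)^{J-l}.
\]
This choice gives
\begin{equation}\label{rho}
(1-\rho_{l+1})\lambda+(\rho_{l+1}-\rho_l)\tilde\lambda=\lambda.
\end{equation}

\emph{Induction hypothesis.} At stage $l$ each filter has $2l$ terms, and the inputs are $m_l=\mu_l1_{E_l}$ and $c_l=(1-\rho_l)m_l+r_l$. The set $E_l$ is a finite union of closed intervals. We require (i), (ii) and $\inf(r_l-16|a|)>0$, with $l\varepsilon_0/J$ in place of $\varepsilon_0$. We also require
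\begin{align}
&|a|\le lA\delta,\quad|v-3lA|\le3lA\delta,\quad|\beta|\le2C_0lA\delta/\tau&&\text{on }E_l,\label{on}\\
&-2C_0A<v<3lA+2C_0A,\quad|\beta|<4C_0A/\tau&&\text{everywhere}.\label{off}
\end{align}
Here $C_0\ge4$ is an absolute constant specified below, and $A=1/(128C_0)$. We start with zero filters, $E_0=[0,\pi]$ and $r_0=\rho_0\mu_0/4$.

\emph{Switching functions.} Let $\sigma$ be large, and let a prime denote $\sigma^{-1}d/dt$. Let $I$ be the set of points outside $E_l$ within distance $1/\sigma$ of it. Put $D_0=1+\tau^2/4$.

Choose a $C^2$ function $\xi$ equal to $1$ on $E_l$ and to $0$ outside $E_l\cup I$. We require $\sigma\int\xi\,dt$ to equal $1-\tau^2/D_0$ over each component of $I$ that precedes an interval of $E_l$, and $-1+\tau^2/D_0$ over each component that follows one. This is possible with $\xi,\xi',\xi''=O(1)$. By these integral conditions, the equation
\[
\psi'=\xi+\tau^2(\xi'+\xi'')/D_0-1_{E_l}
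\]
has a solution $\psi=O(1)$ that also equals $1$ on $E_l$ and $0$ outside $E_l\cup I$. Put $X=6\lambda\mu_l(\psi'+\psi/\sigma)$. Then $|X|\le C\mu_l$, and $\|X\|_1\to0$ as $\sigma\to\infty$.

\emph{The next stage.} For a large integer $\omega$ put
\begin{align*}
m_{l+1}&=m_l\chi(\omega t),\\
r_{l+1}&=\max(r_l,\tfrac141_I)+(\rho_{l+1}-\rho_l)m_l\tilde\chi(\omega t)+|X|+X\cos\omega t\ \ge r_l.
\end{align*}
The first formula defines $E_{l+1}\subset E_l$, after isolated points are discarded. Put
\[
\Phi(s)=\frac{4AD_0}{6\lambda\mu_l\tau}\cdot\frac{1-j\tau}{\tau s/\sigma+\tau/2+j},\qquad\Psi(s)=\frac{A\sigma}{6\lambda\mu_l(s+1)},
\]
and let $\bar\Phi$ have the conjugate coefficients. Add
\[
\Phi(s-j\omega)+\bar\Phi(s+j\omega),\qquad\bar\Phi(s-j\omega)+\Phi(s+j\omega),\qquad\Psi(s-j\omega)+\Psi(s+j\omega)
\]
to $F_0$, $F_\pi$ and $F_d$ respectively. On the imaginary axis $\cR(\Phi)\ge0$ and $\RE\Psi\ge0$. The terms with $\bar\Phi$ tend to zero uniformly on the half-axes in (i) as $\omega\to\infty$. So (i) is preserved.

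Below, $o(1)$ denotes a quantity made uniformly small by taking first $\sigma$ and then $\omega$ large. Regard the new inputs as functions of $t$ and of the phase $\omega t$. Their averages over the phase are $m_l$ and, up to $o(1)$ in $L^1$, $c_l$. So (ii) is preserved, and by (\ref{avg}) the outputs of the old terms change by $o(1)$.

The new inputs are even in the phase. By (\ref{rho}), the first cosine coefficient of $c_{l+1}-m_{l+1}$ is $X$, and that of $c_{l+1}+2m_{l+1}$ is
\[
6\lambda m_l+X=6\lambda\mu_l\left(D(\mathrm p)\xi/D_0+\psi/\sigma\right),\qquad \mathrm p=\frac\tau\sigma\frac d{dt},\quad D(\mathrm p)=(\mathrm p+\tau/2)^2+1.
\]
Now $\Psi X=A\psi$, and
\[
\frac{1-j\tau}{\mathrm p+\tau/2+j}=\frac{(\mathrm p-\tau/2)-j(\tau\mathrm p+1+\tau^2/2)}{D(\mathrm p)}.
\]
The $L^1$ norm of the impulse response of $\Phi$ does not depend on $\sigma$, so the term $\psi/\sigma$ contributes $o(1)$. By (\ref{avg}), the new terms add $A(4\xi'-2\xi)\cos\omega t$ to $\alpha$ and $A\psi\cos\omega t$ to $\zeta$, up to $o(1)$. Altogether, up to $o(1)$,
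\begin{align*}
a&\text{ increases by }2A(\xi-2\xi'-\psi)\cos\omega t,\\
v&\text{ increases by }A(\psi+2\xi-4\xi')\cos\omega t,\\
\beta&\text{ increases by }(4A/\tau)\big((1+\tau^2/2)\xi+\tau^2\xi'\big)\sin\omega t.
\end{align*}
Choose $C_0$ so that the three amplitudes are at most $C_0A$, $C_0A$ and $C_0A/\tau$. They vanish outside $E_l\cup I$. On $E_l$ the first is $0$ and the second is $3A$.

\emph{Verification.} On $E_{l+1}$ we have $|\sin\omega t|\le\delta$ and $1-\cos\omega t\le\delta^2/2$, which gives (\ref{on}). Outside $E_l\cup I$ the strict bounds (\ref{off}) persist. The old outputs are continuous, so on $E_l\cup I$ they satisfy (\ref{on}) up to $o(1)$. Since $l\delta\le1$, the new outputs there satisfy
\[
|a|\le(C_0+1)A+o(1),\quad|v-3lA|\le(C_0+3)A+o(1),\quad|\beta|\le3C_0A/\tau+o(1).
\]
This gives (\ref{off}). It also gives $\inf(r_{l+1}-16|a|)>0$ on $I$, where $r_{l+1}\ge1/4$. Outside $I$ the same holds because $a$ changes by $o(1)$ and $r_{l+1}\ge r_l$. The induction is complete.

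At stage $J$ we have $\mu_J=1$, $\rho_J=1/2$ and
\[
r_J\le\tfrac14+\sum_{l<J}\big(2(\rho_{l+1}-\rho_l)\mu_{l+1}+C\mu_l\big)\le\tfrac54+O(\delta)\le\tfrac32
\]
for $J\ge J_0$. Parts (iv) and (v) follow from (\ref{on}), (\ref{off}) and $3\zeta=v-a$.

\subsection{Proof of Lemma~\ref{network}}
Let $^\flat$ denote a Fej\'er mean. Take its degree so large that $(2|a|)^\flat$ is uniformly within $\eta$ of $2|a|$, that $\|c^\flat-c\|_1$ and $\|m^\flat-m\|_1$ are at most $\eta'$, and that the set $\{|m^\flat-m|>1/16\}$ has length at most $\eta'$. For small $\eta$ the trigonometric polynomials
\[
x_1=(2|a|)^\flat+10\eta,\qquad x_2=m^\flat/8+\eta,\qquad x_3=c^\flat/8
\]
take values in $[\eta,1]$. For each integer $\ell\ge1$, the functions $\cos\ell t$ and $\cos\ell(t-1)$ span the $\ell$th harmonic. So there are polynomials $p_l,\tilde p_l$ with $x_l(t)=p_l(\cos t)+\tilde p_l(\cos(t-1))$.

Choose six disjoint intervals $[y_l-\epsilon,y_l+\epsilon]$ and $[y'_l-\epsilon,y'_l+\epsilon]$ in $(-\eta,\eta)$. Let $f$ be Lipschitz, with $f(\pm\eta)=0$, and with $f(y_l+\epsilon x)=p_l(x)$ and $f(y'_l+\epsilon x)=\tilde p_l(x)$ for $|x|\le1$. Define
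\[
\varphi(y)=\begin{cases}0&y\le-\eta,\\(y+\eta)/2+\gamma f(y)&|y|\le\eta,\\\min(y,1)&y\ge\eta,\end{cases}
\]
with $\gamma$ so small that the slope lies in $[0,1]$. Put $b_l=y_l+\epsilon\cos t$, $b'_l=y'_l+\epsilon\cos(t-1)$ and $b''_l=-\eta-(b_l+b'_l)/2$.

We now exhibit the solution. By (\ref{band}) and $|a|\le3/32$ we have $e+o\in[\eta,1]$, so $\nd S=e+o$. Then $\nd T_l+\nd T'_l+b''_l=\gamma x_l$, so $\nd A_l=\nd A'_l=x_l$. Next $\nd O=e+x_1$, which gives (iii). Since $0\le\nd T_l,\nd T_l'\le\eta$,
\[
c^\flat/4\le\Sigma\le11|a|+(m^\flat+c^\flat)/4+O(\eta).
\]
Positivity of the Fej\'er kernel gives $m^\flat/2+16|a|+r_*-O(\eta)\le c^\flat\le2$. Therefore $3r_*/4-O(\eta)\le c^\flat-\Sigma\le3/2$. The arguments of $\nd D_\pm$ are $(c^\flat-\Sigma)/2\pm\kappa(1+\cos t)$, and so they lie in $[\eta,1]$. This proves (i) and (iv).

The argument of $\nd M_\pm$ is $v-3H-2+4m^\flat+O(\eta)$. Where $|m^\flat-m|\le1/16$, it exceeds $1$ on $E$ and is less than $-1$ off $E$. This proves (ii).

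\subsection{Proof of Theorem~\ref{main}}
For any fixed $\tau_0>0$, Section~\ref{easy} covers all $\tau\ge\tau_0$ with bounded order. So let $0<\tau<\tau_0$ and $J=\lceil C_*/\tau\rceil$. The absolute constants $C_*$ and $\tau_0$ are fixed in Step 6, and the constants in Steps 1--5 do not depend on them. Apply Lemma~\ref{cascade} with $\varepsilon_0=1/(4q)$.

\emph{Step 1: parameters.} Call $(\varpi,\ell)\in\Theta\times\{0,\pm1\}$ \emph{active} if either $\varpi$ is not a multiple of $\pi/3$, or $\ell=0$ and $\varpi\in\{\pm\pi/3,\pm2\pi/3\}$. For active pairs put
\[
U(\varpi,\ell)=\frac1{2\pi q}\sum_{\nd X}e^{-j\varpi s_{\nd X}}\int_0^{2\pi}\nd X^*(t)e^{-j\ell t}\,dt.
\]
For pairs of the second kind, $U=\operatorname{mean}(c-m)/q<0$. For pairs of the first kind, $U$ is a non-constant affine function of $\kappa$: since $p$ is prime, $e^{-j\varpi s}$ takes different values at the slots of $\nd D_+$ and $\nd D_-$.

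Fix $\kappa$ so that every $U$ is non-zero. Centre at each $U$ a closed disc that excludes $0$ and, for pairs of the second kind, lies in the open left half-plane. Next take $\eta$ small compared with the radii, then $\eta'$ small and $\nu$ large, as required in Step 5. Apply Lemma~\ref{network}.

Finally let $h\to0$. From now on $o(1)$ refers to this limit, and $O_*(\cdot)$ allows dependence on the parameters just fixed. Let $\Omega$ be the set of frequencies $\varpi+\ell h$ with $(\varpi,\ell)$ active. It is invariant under $\omega\mapsto-\omega$ and $\omega\mapsto\omega+\pi$. Let $\mathcal U$ be the cube of sequences of period $2\pi/h$ that take values in $[0,1]$ and vanish outside the node slots.

\emph{Step 2: the biases and the filter $Z$.} Define $\tilde b$ on even samples as follows. In the slot of a node it is the bias of that node in (\ref{net}) at $t=hi$, namely $0$, $b_l$, $b'_l$, $b''_l$, $\pm\kappa(1+\cos t)$ or $-2$. In the other even slots it is $-C_1$, for a large absolute $C_1$. In slot $0$, which is not a node slot, we also subtract the sum of the sinusoidal parts of all the node biases.

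Let $\bar b=O(1)$ be the mean of $\tilde b$ over even samples. Put $y_0=2H-\bar b$ and
\[
b_i=\begin{cases}\tilde b_i+y_0&i\equiv0\pmod6,\\\tilde b_i+y_0-3H&i\equiv2,4\pmod6,\\0&i\text{ odd}.\end{cases}
\]
The spectrum of $b$ lies in $\Omega$. We have $\hat b=H/2+O(1)$ at $\pm\pi/3$ and $\pm2\pi/3$, and $\hat b=O(1)$ elsewhere.

For $u\in\mathcal U$ and $\omega\in\Omega\cap(0,\pi)$, let $u_\omega$ be the point of the corresponding disc nearest to $\hat u(\omega)$. Put
\[
Z_\omega=-(1-j\tau)\frac{\hat b(\omega)}{u_\omega}-\frac{jC_2}{\tau|u_\omega|}.
\]
Then $\cR(Z_\omega)=-(1+\tau^2)\RE\{\hat b/u_\omega\}+C_2/|u_\omega|$, which is positive for a large absolute $C_2$. Let $Z^0[u]$ be the Fourier multiplier with these values, their conjugates at $-\omega$, and the value zero outside $\Omega$. Lemma~\ref{res}, with $\varepsilon$ small depending on $h$, gives filters $Z[u]$, continuous in $u$, such that for all $u\in\mathcal U$
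\[
\cR(Z[u])\ge-h\text{ on }[0,\pi],\qquad\|\Delta[u]\|_\infty\le h,\quad\text{where }\Delta[u]=(Z[u]-Z^0[u])u.
\]

Suppose every $\hat u(\omega)$ lies in its disc. Then the Fourier coefficients of $-Z^0[u]u$ on $\Omega$ are
\[
\hat b-j\operatorname{sgn}(\sin\omega)\left(\tau\hat b-\frac{C_2\hat u}{\tau|\hat u|}\right).
\]
The second term changes sign under $\omega\mapsto\omega+\pi$. Hence in this case
\begin{equation}\label{Zout}
-Z^0[u]u=b\text{ at even samples},\qquad Z^0[u]u=O(\tau H+1/\tau)\text{ at odd samples}.
\end{equation}

\emph{Step 3: the off-axis condition.} For $\RE s_0>0$,
\[
\frac h{1-e^{-s_0h-j\omega}}-\frac1{s_0+j\omega/h}\to0
\]
uniformly for $|\omega|\le\pi$. So, uniformly on $[0,\pi]$,
\[
\frac2qL(e^{j\omega})=F_0\Big(\frac{j\omega}h\Big)+F_\pi\Big(\frac{j(\omega-\pi)}h\Big)+(1-j\tau)\sum_{\varpi\in\{\pi/3,2\pi/3\}}F_d\Big(\frac{j(\omega-\varpi)}h\Big)+o(1).
\]
By Lemma~\ref{cascade}(i), $\cR(L)\ge-1/4-o(1)$.

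There is an absolute $C_3$ with $|\cR(W+V)|\le C_3$. We have $|\Gamma_g|\le\min(1,Cg/d(\omega))$, and $W_0$ and $V_0$ vanish at $z=\pm1$. So $W+V\to0$ uniformly on $[0,\pi]$ outside any neighbourhood of $\Theta\cap(0,\pi)$.

Take $K=2C_3/\tau$. By (\ref{Y}), $\cR(KY)\ge C_3$ on some such neighbourhood, and $\cR(KY)\ge-C\tau\ge-1/4$ on all of $[0,\pi]$ if $\tau_0$ is small. Therefore the plant (\ref{G}), with $Z=Z[u]$, satisfies $\cR(1+G)\ge1/2-o(1)>0$ for every $u\in\mathcal U$.

\emph{Step 4: a fixed point.} For $u\in\mathcal U$ define, on node slots,
\[
x[u]=\tilde b+Wu+[-Lu]+[Vu]-\Delta[u],
\]
with $3H$ subtracted in the slots of $\nd M_\pm$. The brackets denote truncation to the intervals (\ref{band}) at $t=hi$. Thus $-Lu$ is truncated as $e$ at the control nodes and as $e_\pm$ at $\nd M_\pm$. The term $Vu$ is truncated as $o$ at the fifteen nodes that use $o$, and it is zero at the other three. By Brouwer's theorem some $u\in\mathcal U$ satisfies
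\begin{equation}\label{fix}
u=\varphi(x[u]-KYu)\quad\text{on node slots}.
\end{equation}
Fix such a $u$ for each $h$, and put $x=x[u]$. We show that $u$ follows the network.

The sequence $Lu$ changes by $O_*(h)$ under a shift of six samples. Under a shift of one frame, $Vu$ and $\tilde b$ change by $O_*(h)$, and $Wu$ changes by $O(\sqrt h)$. So $x$ is bounded and $x_{i+q}-x_i=o(1)$ uniformly. We claim that
\begin{equation}\label{static}
u-\varphi(x)=o(1)\quad\text{uniformly on node slots}.
\end{equation}
If not, shift by whole frames and pass to a pointwise limit along a sequence $h\to0$. We obtain a $q$-periodic $x$, and a bounded $u$ on $\mathbb Z$ supported on node slots, with $u=\varphi(x-KYu)$ there. Moreover $u$ differs from the sequence $u^0$ that equals $\varphi(x)$ on node slots and zero elsewhere.

Now $Yu^0$ vanishes at even samples and $\varphi$ has slope in $[0,1]$. So $\delta=u-u^0$ satisfies $\delta_i^2+K\delta_i(Y\delta)_i\le0$ for all $i$. Sum over $|i|\le R$, and apply $\RE Y\ge0$ to the truncation of $\delta$ to this range. As $Y$ has degree less than $2q$,
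\[
\sum_{|i|\le R}\delta_i^2\le CK\sum_{||i|-R|\le2q}\delta_i^2.
\]
The right side is bounded in $R$, so $\delta\in\ell_2$. The right side then tends to zero, so $\delta=0$. This contradiction proves (\ref{static}).

In each frame let $\bar u$ be the solution of (\ref{net}) with the following inputs: $t$ is the starting time of the frame, $e$ and $o$ are the truncated values in the slot of $\nd S$, and $e_\pm$ are those in the slots of $\nd M_\pm$. These inputs satisfy (\ref{band}) up to $O_*(h)$, and we adjust them by that amount so that they satisfy it exactly. They differ by $O_*(h)$ from the corresponding values at the other nodes of the frame, and they change by $O_*(h)$ per frame.

Hence $\bar u$ also changes by $O_*(h)$ per frame, and $W\bar u$ at node $\nd X$ equals $\sum_{\nd Y}w_{\nd{XY}}\bar u_{\nd Y}+O_*(\sqrt h)$. Let $\epsilon_{\nd X}$ be the maximum of $|u-\bar u|$ in the slot of $\nd X$. By (\ref{static}), $\epsilon\le|w|\epsilon+o(1)$ componentwise. The spectral radius of $|w|$ is less than $1$, so
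\begin{equation}\label{close}
u=\bar u+o(1)\quad\text{uniformly}.
\end{equation}
In particular $u_{i+q}-u_i=o(1)$, and so $KYu=o(1)$ at all even samples.

\emph{Step 5: the truncations are inactive.} Apply Lemma~\ref{network} to $\bar u$, and use (\ref{close}).

The contribution of each slot to $Lu$ is a Riemann sum with step $qh$. If the control nodes summed to $c$, and $\nd M_\pm$ equalled $m$, the corresponding integrals would give $\alpha+d_i\zeta$ at even $i$ and $\beta+d_i\zeta$ at odd $i$. By parts (i) and (ii) of the lemma, the error is at most $o(1)$ plus $\eta'$ times a constant depending only on $F_0,F_\pi,F_d$. We take $\eta'$ small enough to make this less than $\eta$. Then $-Lu$ is within $\eta$ of $a$ at $i\equiv0\pmod6$, of $v$ at $i\equiv2,4$, and of $-\beta-d_i\zeta$ at odd $i$.

At the nodes that use $o$, the value of $Vu$ is an average of past values of $\nd O$, with mean age at most $1/\nu+o(1)$ in the variable $t$. The function $o_*$ is Lipschitz. So by part (iii), $Vu$ is within $3\eta$ of $o_*$ if $\nu$ is large.

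By parts (ii) and (iv), $\hat u(\varpi+\ell h)=U(\varpi,\ell)+O(\eta)+o(1)$. This lies in the corresponding disc if $\eta$ is small.

So no truncation is active for small $h$. Fix such an $h$. Let $G$ be the LTI plant (\ref{G}) with $Z=Z[u]$, and put $y=-Gu$. By (\ref{Zout}) and (\ref{fix}), $u=\varphi(y-y_0)$ on node slots.

\emph{Step 6: the remaining samples.} At even samples outside the node slots, Lemma~\ref{cascade}(iii),(iv) gives $y-y_0\le-C_1+C$, where $C$ does not depend on $C_1$. We take $C_1\ge C+1$. At all even samples $y\ge-H-O(1)$. At odd samples $Wu=Vu=0$, so Lemma~\ref{cascade}(v), (\ref{Zout}) and $K=O(1/\tau)$ give
\[
|y|\le C(1/\tau+\tau H).
\]
Recall that $y_0=2H+O(1)$ and $H\ge AC_*/\tau$. Choose $C_*$ large and $\tau_0$ small. Then $y\ge-y_0+1$ at every sample, and $y\le y_0-1$ outside the node slots. Hence $u=N(y)$ at every sample, where
\[
N(y)=\varphi(y-y_0)-\varphi(-y-y_0)
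\]
is odd and belongs to $S[0,1]$. Also $u\ne0$, since $\hat u(\pi/3)\neq0$.

With $P=1+G$, the points $\pm(u_i,-(Pu)_i)=\pm(N(y_i),y_i-N(y_i))$ form a monotone set. The order of $P$ is at most $12J+7q\le C/\tau\le C/\theta$. Lemma~\ref{reduce} completes the proof.

\end{document}
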